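# Sharp Convergence Rates for Smooth Quadratic Prediction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Traders who share a belief in a Smooth Quadratic Prediction Market jointly run steepest descent in the norm that defines the fee (Nueve and Waggoner, 2025). We ask how quickly the price reaches that belief. For general norms, the existing analysis covers interior beliefs and bounds the squared price error by $O(1/t)$, hence the error by $O(t^{-1/2})$. We prove that, in every norm, the errors are summable and are $o(1/t)$. The total trading volume is therefore finite and the market state converges. The constants in our explicit bounds depend only on the number of outcomes, and one of the bounds also gives price convergence for boundary beliefs. If the constant must be independent of the number of outcomes, the worst-case error has order exactly $t^{-2/3}$. Finally, we prove convergence in every norm under bounded budgets, buy-only trading, or both.

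## 1 Introduction

**How Fast Does a Market Learn?** A prediction market sells securities on a future event so that its prices can be read as a forecast (Hanson, 2003). In the cost function markets of Abernethy et al. (2013), one risk-neutral trader moves the price all the way to their belief. Other payment rules reveal a belief over many trades, and the number of trades needed then becomes part of the design.

**Smooth Quadratic Prediction Markets.** Nueve and Waggoner (2025) charge the current price of a bundle $r$ plus a fee $\frac L2\|r\|^2$. Their main theorem says that, for any $\ell_p$ fee, traders with a common belief $\mu$ drive the price $p_t$ to $\mu$ at rate $1/t$. The proof uses the steepest descent bound of Kelner et al. (2014) and gives that rate for the *squared* error:

$$\|p_t-\mu\|_*\le \frac{2LK}{\sqrt{t+4}}. \tag{1}$$

Here $K$ is the radius of the initial sublevel set. The proof also needs a state whose price is exactly $\mu$, which excludes boundary beliefs. Later, Chen et al. (2026) obtained local quadratic convergence for a different fee, under curvature assumptions on the cost function. We keep the original mechanism and add no assumptions.

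**Steepest Descent.** More is known for the Euclidean norm. There the gradient norm is monotone along gradient descent, and the path has finite length because it is self-contracted (Manselli and Pucci, 1991; Daniilidis et al., 2015; Gupta et al., 2021). Sakabe (2026) gives rates when there is no minimizer. We claim nothing new for exact, unconstrained Euclidean trading.

For other norms, the argument of Nesterov (2012) gives error $O(LK/t)$ at the *best* of the first $t$ rounds. This does not control the current price, since the error can grow. Self-contracted curves have finite length in every norm on a bounded set (Stepanov and Teplitskaya, 2017), but the proof that descent paths are self-contracted is Euclidean. Absil et al. (2005) prove convergence of descent methods for analytic objectives. For smooth convex objectives their key inequality can fail, and several classical methods need not converge (Bolte and Pauwels, 2022). Pelleriti et al. (2026) obtain near-optimal non-Euclidean gradient bounds, using accelerated methods that differ from the traders' dynamics. To our knowledge, (1) is the best available last-iterate bound that covers all $\ell_p$ norms.

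**Sharp Rates.** We prove the following for an arbitrary norm.

- With a fixed number of outcomes and an interior belief, $\sum_t\|p_t-\mu\|_*<\infty$ and $\|p_t-\mu\|_*=o(1/t)$. The bounds use the initial distance to a correct state in place of $K$. Prices also converge for boundary beliefs (Theorem 3). Summability is essentially the best possible conclusion (Proposition 1).
- With any number of outcomes, $\|p_t-\mu\|_*\le 4LK(t+1)^{-2/3}$ (Theorem 4). Markets with an $\ell_1$ fee attain this order (Theorem 5), so a dimension-free $O(LK/t)$ bound on the error is false.
- Theorem 3 continues to hold under budget and buy-only constraints (Theorem 6).

The upper bounds use only convexity and smoothness. In particular, the iterates of steepest descent with step $1/L$, in any norm on $\mathbb R^d$, converge on every $L$-smooth convex function that has a minimizer.

## 2 Background and Notation

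We write $\Delta_d$ for the probability simplex, $\mathbf 1$ for the all-ones vector, and $\delta_i$ for the $i$-th basis vector. The norm $\|\cdot\|$ on $\mathbb R^d$ is arbitrary, $\|\cdot\|_*$ is its dual, and $|\cdot|$ is the Euclidean norm. The Fenchel conjugate of $f$ is $f^*$. Following Nueve and Waggoner (2025), we call $C:\mathbb R^d\to\mathbb R$ **CIIP** if it is

- **convex**;
- **increasing**, strictly, in each coordinate;
- **1-invariant**: $C(q+s\mathbf 1)=C(q)+s$;
- a **probability mapping**: $C$ is twice differentiable and the range of $\nabla C$ is a dense subset of $\Delta_d$.

The range of $\nabla C$ is then exactly $\operatorname{relint}(\Delta_d)$. It contains this set by Rockafellar (1970, Theorems 23.4 and 23.5). It misses the boundary because $\partial_iC(q)\ge C(q)-C(q-\delta_i)>0$.

### 2.1 Smoothness and Convex Geometry

**Definition 1.** Let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. A differentiable convex $f$ is *$L$-smooth* w.r.t. $\|\cdot\|$ if $D_f(x,y)\le\frac L2\|x-y\|^2$ for all $x,y$. A function $f$ is *$\kappa$-strongly convex* w.r.t. $\|\cdot\|$ if, for all $x,y$ and $\lambda\in(0,1)$,

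$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)-\tfrac\kappa2\lambda(1-\lambda)\|x-y\|^2.$$

**Lemma 1** (Nesterov, 2018, Theorem 2.1.5). *If $f$ is convex and $L$-smooth, then $D_f(x,y)\ge\frac1{2L}\|\nabla f(x)-\nabla f(y)\|_*^2$ and $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$.*

**Theorem 1** (Kakade et al., 2009, Theorem 6). *A closed proper convex function is $\frac1L$-strongly convex w.r.t. a norm exactly when its conjugate is $L$-smooth w.r.t. the dual norm.*

**Lemma 2** (John, 1948; volume comparison).

*(a) Every convex body in $\mathbb R^m$ contains an ellipsoid whose dilation by $m$ about its center contains the body. For every norm on $\mathbb R^d$ there is an invertible matrix $A$ with $|Ax|\le\|x\|\le\sqrt d\,|Ax|$.*

*(b) The unit ball of an $m$-dimensional normed space holds at most $(1+2/\varepsilon)^m$ points with pairwise distances at least $\varepsilon$.*

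### 2.2 The Market and Its Traders

**Definition 2** (Nueve and Waggoner, 2025). Let $C$ be CIIP and $L$-smooth w.r.t. $\|\cdot\|$. In state $q_t$, the *Smooth Quadratic Prediction Market* posts the price $p_t=\nabla C(q_t)$ and sells any bundle $r_t\in\mathbb R^d$ for

$$\mathrm{Pay}_L(q_t,r_t)=\langle p_t,r_t\rangle+\tfrac L2\|r_t\|^2 .$$

The next state is $q_{t+1}=q_t+r_t$. The bundle pays $(r_t)_i$ if outcome $i$ occurs.

**Axiom** (Incremental Incentive Compatibility; Nueve and Waggoner, 2025). If all traders hold the belief $\mu\in\Delta_d$ and each maximizes their expected profit, then $p_t\to\mu$.

Fix $\mu$ and set

$$\overline C(q)=C(q)-\langle\mu,q\rangle,\qquad g_t=\nabla\overline C(q_t)=p_t-\mu,\qquad a_t=\|g_t\|_* .$$

Thus $a_t$ is the price error. The expected profit of a bundle $r$ is $U_t(r)=-\langle g_t,r\rangle-\frac L2\|r\|^2$, whose maximum is $a_t^2/(2L)$. The maximizers, or *best responses*, are the steepest descent steps for $\overline C$. They satisfy $\|r\|=a_t/L$ and $\langle g_t,r\rangle=-a_t^2/L$.

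For $\mu\in\operatorname{relint}(\Delta_d)$ the set $\mathcal Q=\{q:\nabla C(q)=\mu\}=\arg\min\overline C$ is nonempty. With distances measured in $\|\cdot\|$, put

$$R=\operatorname{dist}(q_0,\mathcal Q)\ \le\ K=\sup\{\operatorname{dist}(q,\mathcal Q):\overline C(q)\le\overline C(q_0)\}.$$

**Theorem 2** (Kelner et al., 2014, Theorem 1). *For $\mu\in\operatorname{relint}(\Delta_d)$, best responses satisfy $\overline C(q_t)-\min\overline C\le 2LK^2/(t+4)$.*

We also allow traders who collect only part of the available profit. This will cover the constraints of Section 4.

**Definition 3.** For $0<\alpha\le1$, the trades are *$\alpha$-optimal* if $U_t(r_t)\ge\alpha a_t^2/(2L)$ for all $t$. Best responses are the case $\alpha=1$.

**Lemma 3.** *Let $\theta=\alpha/4$. Then $\alpha$-optimal trades satisfy*

$$\frac{\alpha a_t}{2L}\le\|r_t\|\le\frac{2a_t}L,\qquad \overline C(q_t)-\overline C(q_{t+1})\ge\frac{\alpha a_t^2}{2L}\ge\theta a_t\|r_t\|,\qquad a_{t+1}\le3a_t .$$

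*Proof.* The first claim follows from $\alpha a_t^2/(2L)\le U_t(r_t)\le a_t\|r_t\|-\frac L2\|r_t\|^2$. Smoothness gives $\overline C(q_t)-\overline C(q_{t+1})\ge U_t(r_t)$, and hence the second. The third follows from $a_{t+1}\le a_t+L\|r_t\|$. ∎

In particular, trading stops for good once $a_t=0$. So $a_t>0$ implies $a_s>0$ and $r_s\ne0$ for all $s\le t$.

## 3 Convergence of Smooth Quadratic Prediction Markets

### 3.1 Cutting Paths

By Lemma 3 and convexity, each trade confines all later states to a half-space. That half-space misses the current state by a fixed fraction of the trade's size. We now show that this property alone bounds the length of a path.

**Definition 4.** Let $0<\sigma\le1$ and $N\ge1$. A *$\sigma$-cutting path* consists of points $x_0,\dots,x_N\in\mathbb R^d$ and, for $0\le k<N$, Euclidean unit vectors $n_k$ and positive numbers $h_k\ge|x_{k+1}-x_k|$, such that the functions

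$$\phi_k(y)=\langle n_k,y-x_k\rangle+\sigma h_k$$

satisfy $\phi_k(x_j)\le0$ whenever $j>k$. The *length* and *depth* of an interval $I\subseteq\{0,\dots,N-1\}$ are

$$\ell(I)=\sum_{k\in I}h_k,\qquad \operatorname{dep}(I)=\max_{i,k\in I}\phi_k(x_i).$$

Both are zero if $I$ is empty.

Each $\phi_k$ is 1-Lipschitz. Depth is monotone under inclusion, and $\operatorname{dep}(I)\ge\sigma h_k$ for $k\in I$.

The next proof labels pieces of the path by finitely many directions and telescopes along each direction. That device comes from the study of self-contracted curves (Daniilidis et al., 2015). The induction on dimension is in the spirit of the perceptron cycling theorem (Block and Levin, 1970).

**Lemma 4.** *There is $c_*=c_*(d,\sigma)\in(0,1]$ such that $\operatorname{dep}(I)\ge c_*\ell(I)$ for every interval of every $\sigma$-cutting path.*

*Proof.* We construct $c_0\ge\dots\ge c_d>0$ with the following property.

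> $(\mathrm P_m)$ If all $n_k$, $k\in I$, lie within distance $c_m$ of one $m$-dimensional subspace, then $\operatorname{dep}(I)\ge c_m\ell(I)$.

The lemma is $(\mathrm P_d)$. With $c_0=\sigma/2$, only the empty interval meets the hypothesis of $(\mathrm P_0)$. Assume $(\mathrm P_{m-1})$ and put

$$c=c_{m-1},\qquad \rho=\frac{c^2}{32m},\qquad M=(1+2/\rho)^m,\qquad c_m=\frac{c^2}{30M}.$$

Let the normals of $I$ lie within $c_m$ of an $m$-dimensional subspace $V$, and let $P$ be the orthogonal projection onto $V$. Fix a maximal $\rho$-separated subset $\mathcal N$ of the unit ball of $V$. It has at most $M$ points, and every point of that ball is within $\rho$ of one of them.

*Blocks.* Call an interval *flat* if it meets the hypothesis of $(\mathrm P_{m-1})$. Scan $I$ from the left, and close a block as soon as the current interval stops being flat. This splits $I$ into non-flat blocks and a flat remainder, possibly empty. The remainder has length at most $\operatorname{dep}(I)/c$. A block $J$ is flat once its last index is removed, so

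$$\ell(J)\le\frac{\operatorname{dep}(J)}c+\frac{\operatorname{dep}(J)}\sigma\le\frac2c\operatorname{dep}(J). \tag{2}$$

*The normals of a block span $V$ robustly.* Let $G_J$ be the convex hull of $0$ and the $n_j$, $j\in J$. Take a unit vector $e\in V$. Since $J$ is not flat, some $n_j$ with $j\in J$ is at distance more than $c$ from $V\cap e^\perp$. Hence $|\langle n_j,e\rangle|>c-c_m\ge c/2$. So $PG_J$ has width at least $c/2$ in every direction of $V$. By Lemma 2(a), it contains a ball of $V$ of radius $c/(4m)$.

*Labels.* Choose $i,k\in J$ with $\phi_k(x_i)=\operatorname{dep}(J)$, and put $y_J=x_i$. Let

$$G'_J=(1-\tfrac c8)\,n_k+\tfrac c8\,G_J\subseteq G_J .$$

The set $PG'_J$ lies in the unit ball of $V$ and contains a ball of radius $\rho$. So there is $u\in G'_J$ with $v_J:=Pu\in\mathcal N$. We call $v_J$ the label of $J$. Note that $|u-v_J|\le c_m$.

For every $j\in J$ we have $\phi_j(y_J)\ge-\ell(J)$. Therefore

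$$\langle n_j,y-y_J\rangle\le\phi_j(y)+\ell(J)\qquad\text{for all }y. \tag{3}$$

Let $l\in I$ with $l>\max J$. Then $\langle n_k,x_l-y_J\rangle\le-\operatorname{dep}(J)\le-\frac c2\ell(J)$ by (2). Also $\langle n_j,x_l-y_J\rangle\le\ell(J)$ for all $j\in J$ by (3). Since $(1-\frac c8)\frac c2-\frac c8\ge\frac c4$, we get $\langle u,y_J-x_l\rangle\ge\frac c4\ell(J)$. Thus

$$\langle v_J,y_J-x_l\rangle\ge\tfrac c4\ell(J)-c_m|y_J-x_l|. \tag{4}$$

For an arbitrary $l\in I$, (3) and $u\in G_J$ give

$$\langle v_J,x_l-y_J\rangle\le\operatorname{dep}(I)+\ell(J)+c_m\ell(I). \tag{5}$$

*Telescoping.* Let $J_1,\dots,J_s$ be the blocks with a given label $v$, in order. Sum (4) over consecutive pairs of these blocks. The distances $|y_{J_i}-y_{J_{i+1}}|$ total at most $\ell(I)$. Then apply (5) and (2) to $J_s$:

$$\frac c4\sum_{i<s}\ell(J_i)\le\langle v,y_{J_1}-y_{J_s}\rangle+c_m\ell(I)\le\frac3c\operatorname{dep}(I)+2c_m\ell(I).$$

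Using (2) once more for $J_s$, the blocks with label $v$ have total length at most $\frac{14}{c^2}\operatorname{dep}(I)+\frac{8c_m}c\ell(I)$. Adding over all labels and the remainder gives

$$\ell(I)\le\frac{15M}{c^2}\operatorname{dep}(I)+\frac{8Mc_m}c\,\ell(I).$$

As $8Mc_m/c\le\frac12$, this proves $(\mathrm P_m)$. ∎

Lemma 4 finds a deep cut somewhere on the path. We next find one that cuts off the starting point.

**Lemma 5.** *There is $\gamma=\gamma(d,\sigma)\in(0,1]$ such that every $\sigma$-cutting path satisfies $\max_k\phi_k(x_0)\ge\gamma\sum_{k<N}h_k$.*

*Proof.* Put $s=\max_k\phi_k(x_0)>0$ and $\ell_k=\sum_{j<k}h_j$. Since $\sigma h_k=\phi_k(x_k)\le s+\ell_k$, we have $\ell_{k+1}\le\frac3\sigma\max\{s,\ell_k\}$.

Let $\rho_j=(4s/c_*)(6/\sigma)^j$, and suppose that $\ell_N\ge\rho_m$. For $0\le j\le m$, let $k_j$ be the first index with $\ell_{k_j}\ge\rho_j$, and put $\lambda_j=\ell_{k_j}$. Then $\rho_j\le\lambda_j\le\rho_{j+1}/2$. So for $1\le j\le m$ the interval $[k_{j-1},k_j)$ has length at least $\lambda_j/2$. By Lemma 4 it contains indices $i_j,l_j$ with $\phi_{l_j}(x_{i_j})\ge c_*\lambda_j/2$. The vector $u_j=(x_{i_j}-x_0)/\lambda_j$ lies in the unit ball.

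If $j'>j$, the point $x_0+\lambda_ju_{j'}$ lies on the segment from $x_0$ to $x_{i_{j'}}$. On that segment $\phi_{l_j}\le s\le c_*\lambda_j/4$. Comparing with the value of $\phi_{l_j}$ at $x_0+\lambda_ju_j$ gives $|u_j-u_{j'}|\ge c_*/4$. Hence $m\le(1+8/c_*)^d$ by Lemma 2(b).

It follows that $\ell_N<\rho_m$ for $m=\lfloor(1+8/c_*)^d\rfloor+1$. We may take $\gamma=(c_*/4)(\sigma/6)^m$ with this $m$. ∎

### 3.2 Markets with a Fixed Number of Outcomes

A bound on length controls the average price error. To control the current error, we show that it can grow only by a bounded factor.

**Lemma 6.** *For $\alpha$-optimal trades, $a_t\le\Lambda a_s$ whenever $s\le t$, where $\Lambda=(6/\theta^2)^{(1+4/\theta)^d}$ and $\theta=\alpha/4$.*

*Proof.* Assume $a_t>0$. For $s\le t$ put

$$\ell_s=\sum_{k=s}^t\|r_k\|,\qquad F_s=\overline C(q_s)-\overline C(q_{t+1}),\qquad u_s=\frac{q_s-q_{t+1}}{\ell_s},$$

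so that $\|u_s\|\le1$. Call $s$ a *record* if $a_s\le a_k$ for all $s\le k\le t$. For a record, Lemma 3 and convexity give

$$\theta a_s\ell_s\le F_s\le\langle g_s,q_s-q_{t+1}\rangle\le a_s\ell_s .$$

If $s'<s$ are both records, then convexity and $F_s\le F_{s'}$ give

$$\langle g_s,q_{s'}-q_{t+1}\rangle\le F_{s'}-F_s+\frac{F_s}\theta\le\frac{F_{s'}}\theta\le\frac{a_{s'}\ell_{s'}}\theta .$$

Thus $\langle g_s,u_s-u_{s'}\rangle\ge\theta a_s-a_{s'}/\theta$. If in addition $a_{s'}\le\theta^2a_s/2$, then $\|u_s-u_{s'}\|\ge\theta/2$.

Set $s_0=t$. Let $s_{j+1}$ be the largest $s<s_j$ with $a_s\le\theta^2a_{s_j}/2$, for as long as there is one. This produces records $s_0>\dots>s_m$ whose vectors $u_{s_j}$ are $\theta/2$-separated. So $m+1\le(1+4/\theta)^d$.

By maximality of $s_{j+1}$ and $a_{k+1}\le3a_k$, we have $a_{s_{j+1}}\ge\theta^2a_{s_j}/6$. Since the process stops at the record $s_m$, every $s\le t$ satisfies $a_s\ge\theta^2a_{s_m}/2\ge(\theta^2/6)^{m+1}a_t$. ∎

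**Theorem 3.** *There is a constant $\Gamma=\Gamma(d,\alpha)$ such that the following holds for every Smooth Quadratic Prediction Market with $d$ outcomes, in any norm, and all $\alpha$-optimal trades.*

*(a) For every $\mu\in\Delta_d$, every $z\in\mathbb R^d$ and every $t\ge0$,*

$$\|p_t-\mu\|_*\le\Gamma\left(\|\nabla C(z)-\mu\|_*+\frac{L\|z-q_0\|}{t+1}\right).$$

*Consequently $p_t\to\mu$, uniformly over $\mu\in\Delta_d$, and Incremental Incentive Compatibility holds on the whole simplex.*

*(b) If $\mu\in\operatorname{relint}(\Delta_d)$, then*

$$\|p_t-\mu\|_*\le\frac{\Gamma LR}{t+1},\qquad\sum_{t\ge0}\|p_t-\mu\|_*\le\Gamma LR,\qquad\sum_{t\ge0}\|r_t\|\le\Gamma R .$$

*Moreover, $q_t$ converges to a point of $\mathcal Q$, and $\|p_t-\mu\|_*=o(1/t)$.*

*Proof.* Fix $t$ with $a_t>0$, and take $A$ from Lemma 2(a). For $k\le t$, the vector $w_k=A^{-\top}g_k$ satisfies $a_k\le|w_k|\le\sqrt d\,a_k$. Set

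$$x_k=Aq_k,\qquad n_k=w_k/|w_k|,\qquad h_k=\|r_k\|,\qquad\sigma=\theta/\sqrt d .$$

For any $z$, convexity and Lemma 3 give

$$|w_k|\,\phi_k(Az)\le\langle g_k,z-q_k\rangle+\theta a_k\|r_k\|\le\overline C(z)-\overline C(q_{k+1}). \tag{6}$$

Taking $z=q_j$ with $j>k$ shows that $x_0,\dots,x_{t+1}$ is a $\sigma$-cutting path.

Now fix $z$. Put $\ell=\sum_{k\le t}\|r_k\|$, $\rho=\|z-q_0\|$ and $\varepsilon=\|\nabla C(z)-\mu\|_*$. By convexity, the right side of (6) is at most $\varepsilon(\rho+\ell)$. Lemma 5 therefore gives some $k\le t$ with

$$\gamma\ell\le\phi_k(Aq_0)\le\rho+\phi_k(Az)\le\rho+\frac{\varepsilon(\rho+\ell)}{a_k}. \tag{7}$$

So either $a_k\le2\varepsilon/\gamma$ or $\ell\le3\rho/\gamma$. In the second case, Lemma 3 gives $\sum_{s\le t}a_s\le6L\rho/(\alpha\gamma)$. In both cases, Lemma 6 yields

$$a_t\le\Lambda\min_{s\le t}a_s\le\frac{6\Lambda}{\alpha\gamma}\left(\varepsilon+\frac{L\rho}{t+1}\right).$$

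This is the bound in (a), with $\Gamma=6\Lambda/(\alpha\gamma)$. For each $\eta>0$, finitely many prices $\nabla C(z)$ come within $\eta$ of every point of the compact set $\Delta_d$. This gives uniform convergence.

For (b), let $z$ be a point of $\mathcal Q$ nearest to $q_0$. The first bound is then (a). Inequality (7) gives $\ell\le R/\gamma$ for every $t$ with $a_t>0$, and Lemma 3 gives both sums. So $q_t$ converges, and its limit lies in $\mathcal Q$ because $\nabla C$ is continuous. Finally, Lemma 6 gives

$$\frac t2\,a_t\le\Lambda\sum_{s\ge t/2}a_s\longrightarrow0 .\qquad∎$$

The bound in (a) has the form of Brezis's (1973) estimate for gradient flows in Hilbert space. It gives explicit rates for boundary beliefs.

**Softmax.** The cost $C(q)=L^{-1}\log\sum_ie^{Lq_i}$ is $L$-smooth w.r.t. $\ell_\infty$, and hence w.r.t. every $\ell_p$ norm. Start at $q_0=0$, and take $z_i=L^{-1}\log((1-\eta)\mu_i+\eta/d)$ with $\eta=1/(t+1)$. Then for every $\mu\in\Delta_d$,

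$$\|p_t-\mu\|_*\le\Gamma\,\frac{2+d\log(d(t+1))}{t+1}.$$

We now show that barely summable errors occur, for example $b_t=1/((t+3)\log^2(t+3))$.

**Proposition 1.** *Let $\frac12>b_0>b_1>\dots>0$ be summable, with $b_{t+1}/b_t\to1$. For every norm on $\mathbb R^2$ there are a market and an initial state for which best responses to $\mu=(\frac12,\frac12)$ give $p_t-\mu=(b_t,-b_t)$ for all $t$.*

*Proof.* Put $\xi_t=\sum_{k\ge t}b_k$. Choose a continuous $w:(0,\infty)\to[0,1]$ that vanishes at each $\xi_t$, as follows.

- On $[\xi_{t+1},\xi_t]$, which has length $b_t$, let $w$ have integral $b_t-b_{t+1}$ and be at most $2(1-b_{t+1}/b_t)$.
- On $(\xi_0,\infty)$, let $w$ be positive with integral $\frac12-b_0$.

Then $w$ extends continuously by $w(0)=0$. Let $\psi$ be even with $\psi''(\xi)=w(|\xi|)$. We have $\psi'(\xi_t)=b_t$, and $\psi'$ has range $(-\frac12,\frac12)$. So $C(u,v)=\frac{u+v}2+\psi(u-v)$ is CIIP, and it is $L$-smooth with $L=\|(1,-1)\|_*^2$.

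The identity $\langle g_t,r_t\rangle=-a_t^2/L$ says that a best response changes $u-v$ by $-\psi'(u-v)$. Starting from $u-v=\xi_0$, we therefore have $u-v=\xi_t$ in round $t$. ∎

### 3.3 Markets with Many Outcomes

The constant $\Gamma$ grows very quickly with $d$. We now determine the best rate whose constant does not depend on $d$. The proof tracks a monotone ratio backward in time. DeVore and Temlyakov (1996) use a monotone quantity of a similar kind, forward in time, for the pure greedy algorithm.

**Theorem 4.** *For every $d$, every norm and every $\mu\in\operatorname{relint}(\Delta_d)$, best responses satisfy*

$$\|p_t-\mu\|_*\le\frac{4LK}{(t+1)^{2/3}}.$$

*Proof.* Assume $a_t>0$, and put $S_s=\sum_{k=s}^ta_k$ and $W_s=\sum_{k=s}^ta_k^2$. Let $s<t$. We have $L\|q_t-q_s\|\le S_s-a_t$. Lemma 3, and Lemma 1 applied to $D_{\overline C}(q_t,q_s)$, give

$$W_s-a_t^2\le2L\big(\overline C(q_s)-\overline C(q_t)\big)\le2a_s(S_s-a_t)-(a_t-a_s)^2 .$$

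This simplifies to $W_s\le2a_sS_s-a_s^2$, or equivalently $W_{s+1}\le2a_sS_{s+1}$. Therefore

$$W_s^2\ge W_{s+1}^2+2a_s^2W_{s+1}\ge W_{s+1}^2\Big(1+\frac{a_s}{S_{s+1}}\Big)=W_{s+1}^2\frac{S_s}{S_{s+1}} .$$

So $W_s^2/S_s$ is nonincreasing in $s$, and it equals $a_t^3$ at $s=t$. It follows that

$$a_t^3\le W_s^2/S_s\le2a_sW_s\qquad\text{for all }s\le t .$$

Let $m=\lfloor3(t+1)/4\rfloor\le t$. There are at least $(t+1)/4$ indices in $[m,t]$, so one of them has $a_s^2\le4W_m/(t+1)$. By Lemma 3 and Theorem 2,

$$W_m\le2L\big(\overline C(q_m)-\min\overline C\big)\le\frac{16L^2K^2}{3(t+1)} .$$

Hence $a_t^3\le4W_m^{3/2}(t+1)^{-1/2}\le4(16/3)^{3/2}L^3K^3(t+1)^{-2}$, and $4(16/3)^{3/2}<64$. ∎

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For every $T\ge1$ there are an $\ell_1$-based Smooth Quadratic Prediction Market with $3(T+1)$ outcomes and an initial state such that, for the uniform belief, the first $T$ best responses are unique and*

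$$a_T\ge c\,LK\,T^{-2/3}>0,\qquad a_T\ge c\,T^{1/3}a_0 .$$

The proof is in Appendix A. Thus the exponent in Theorem 4 is optimal, already among $\ell_p$-based markets and under any tie-breaking rule. The constants in Lemma 6 and Theorem 3 must also grow at least like $d^{1/3}$ along these dimensions.

## 4 Convergence with Constraints

Nueve and Waggoner (2025) consider two constraints separately. They study budgets by simulation. For buy-only markets they derive the $\ell_2$ update and simulate other norms.

**Budget-Bounded Traders.** A trader with budget $B>0$ may choose $r$ only if $\mathrm{Pay}_L(q_t,r)-r_j\le B$ for every outcome $j$ (Fortnow and Sami, 2012).

**Buy-Only Market.** A trader may choose $r$ only if all its coordinates are nonnegative (Li and Vaughan, 2013).

**Theorem 6.** *Suppose each trader maximizes expected profit subject to either constraint, both, or neither, and all budgets are at least $B>0$. Then the trades are $\alpha$-optimal for some $\alpha>0$ that depends only on the norm and on $LB$. Hence all conclusions of Theorem 3 hold. For $\ell_p$ norms one may take $\alpha=\frac1{2d}\min\{\frac1{2d},\frac{LB}8\}$.*

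*Proof.* The coordinates of $g_t$ sum to zero, so some $i$ has $-(g_t)_i\ge\|g_t\|_1/(2d)$. By equivalence of norms, $-(g_t)_i\ge\beta a_t\|\delta_i\|$ for some $\beta\in(0,1]$ that depends only on the norm. Let $D$ bound the $\|\cdot\|_*$-diameter of $\Delta_d$. For $\ell_p$ norms we may take $\beta=1/(2d)$ and $D=2$.

Put $\lambda=\min\{\beta,LB/(2D^2)\}$ and consider the nonnegative bundle $r=\lambda a_t\delta_i/(L\|\delta_i\|)$. Its loss in outcome $j$ is

$$\langle p_t-\delta_j,r\rangle+\tfrac L2\|r\|^2\le(\lambda+\lambda^2/2)D^2/L\le B .$$

So $r$ is feasible under both constraints. Its expected profit is at least $(\beta\lambda-\lambda^2/2)a_t^2/L\ge\beta\lambda a_t^2/(2L)$. The trader does at least as well, so $\alpha=\beta\lambda$ works. ∎

## 5 Conclusion

**Recap.** In each fixed Smooth Quadratic Prediction Market, prices converge to every common belief. For interior beliefs the errors are summable and $o(1/t)$, even when traders are constrained or only approximately optimal. Across markets of all sizes and norms, the worst-case error of best responses is $\Theta(LKt^{-2/3})$.

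**Future Directions.** For fixed $\alpha$ our proof gives $\Gamma\le\exp\exp(d^{O(d)})$, far above the lower bound of order $d^{1/3}$. We do not know the true growth. We have also not determined the dimension-free exponent for every individual $\ell_p$ norm. It is $2/3$ for $p=1$, it is $1$ for $p=2$, and it is at least $2/3$ for all $p$.

## A Constructing a Slow $\ell_1$-based Market

We prove Theorem 5. If $g_t$ has a unique coordinate $i$ of largest absolute value, then the only $\ell_1$ best response is $-(g_t)_i\delta_i/L$. We prescribe a path of such steps along which the error grows, interpolate it by a smooth convex function, and turn that function into a CIIP cost.

Let $n_0$ be a large absolute constant, $N=n_0+T$ and $\mathcal I=\{n_0,\dots,N\}$. Put

$$b_k=k^{-1/3},\qquad\epsilon_k=k^{-2/5}.$$

In A.1 and A.2, vectors lie in $\mathbb R^{\mathcal I}$ and $\mathbf 1_J$ is the indicator of $J$. Constants in $O(\cdot)$ are absolute. The notation $o(\cdot)$ refers to $n_0\to\infty$, uniformly in all other indices.

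### A.1 An Auxiliary Euclidean Norm

Let $\mathcal D$ be the family of dyadic intervals $\{i2^j+1,\dots,(i+1)2^j\}$ contained in $\mathcal I$. Put $\omega_J=(\max J)^{-9/20}$ and

$$H=\operatorname{diag}(1-\epsilon_k/2)+\sum_{J\in\mathcal D}\omega_J\mathbf 1_J\mathbf 1_J^\top .$$

Write $\|x\|_H^2=x^\top Hx$. The dual norm is $\|\cdot\|_{H^{-1}}$, and $\|v\|_{H^{-1}}^2\le2|v|^2$.

Since $1\notin\mathcal I$, every $J\in\mathcal D$ that contains $k$ has fewer than $k$ elements. So for large $n_0$,

$$H_{kk}\le1-\epsilon_k/2+(1+\log_2k)k^{-9/20}\le1 .$$

The triangle inequality then gives $\|x\|_H\le\|x\|_1$.

By Cauchy–Schwarz, a vector $u+\sum_J\lambda_J\mathbf 1_J$ has squared dual norm at most $\sum_ku_k^2/(1-\epsilon_k/2)+\sum_J\lambda_J^2/\omega_J$. An interval of $\mathcal I$ that ends at $n$ is a disjoint union of $O(\log n)$ members of $\mathcal D$. Their values $1/\omega_J$ sum to $O(n^{9/20}\log n)\le\sqrt n$. Hence, for $m<n$ in $\mathcal I$,

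$$\big\|\lambda\mathbf 1_{[n_0,m]}+\lambda'\mathbf 1_{(m,n]}+u\big\|_{H^{-1}}^2\le\lambda^2\sqrt m+\lambda'^2\sqrt n+\sum_k\frac{u_k^2}{1-\epsilon_k/2}. \tag{8}$$

### A.2 Interpolating the Path

For $n\in\mathcal I$ define a point, a gradient and a value, with all sums taken within $\mathcal I$:

$$x^n=\sum_{k\le n}b_k\delta_k,\qquad g^n=b_n\mathbf 1_{[n_0,n]}+\sum_{k>n}\epsilon_kb_k\delta_k,\qquad f^n=\frac12\sum_{k\le n}(1+\epsilon_k)b_k^2 .$$

Put $E(m,n)=2\big(f^m-f^n-\langle g^n,x^m-x^n\rangle\big)$.

**Lemma 7.** *If $n_0$ is large enough, then $E(m,n)>\|g^m-g^n\|_{H^{-1}}^2$ for all distinct $m,n\in\mathcal I$.*

*Proof.* For $m<n$,

$$E(m,n)=\sum_{m<k\le n}\big(2b_nb_k-(1+\epsilon_k)b_k^2\big)\le\sum_{m<k\le n}(1-\epsilon_k)b_k^2=E(n,m).$$

So it suffices to treat $m<n$. Put $h=n-m$, and note that

$$g^n-g^m=(b_n-b_m)\mathbf 1_{[n_0,m]}+\sum_{m<k\le n}(b_n-\epsilon_kb_k)\delta_k .$$

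*Case $h\le n^{11/20}$.* Here $h/n\le n^{-9/20}=o(\epsilon_n)$. For $m\le k\le n$ we have $b_k=b_n(1+O(h/n))$ and $\epsilon_k=\epsilon_n(1+o(1))$. Thus

$$E(m,n)=hb_n^2\big(1-\epsilon_n+o(\epsilon_n)\big).$$

Applying (8) with $\lambda'=0$ gives

$$\|g^n-g^m\|_{H^{-1}}^2\le O(b_n^2h^2n^{-3/2})+hb_n^2\,\frac{(1-\epsilon_n+o(\epsilon_n))^2}{1-\epsilon_n/2+o(\epsilon_n)}=hb_n^2\big(1-\tfrac32\epsilon_n+o(\epsilon_n)\big),$$

which is smaller.

*Case $h>n^{11/20}$.* Put $s=(m/n)^{1/3}$ and $Z=m^{1/3}(1-s)$. The function $k\mapsto2b_nk^{-1/3}-k^{-2/3}$ increases on $[m,n]$, and its integral there is $3Z$. Also

$$\sum_{m<k\le n}\epsilon_kb_k^2\le\int_m^nk^{-16/15}\,dk=15m^{-1/15}(1-s^{1/5})\le15m^{-2/5}Z. \tag{9}$$

So $E(m,n)\ge(3-o(1))Z$. Applying (8) with $\lambda'=b_n$ gives

$$\|g^n-g^m\|_{H^{-1}}^2\le m^{-1/6}(1-s)^2+n^{-1/6}+2\sum_{m<k\le n}\epsilon_k^2b_k^2 .$$

The first term is at most $m^{-1/2}Z$, and the third is $o(Z)$ by (9). If $m\le n/2$, then $Z\ge m^{1/3}/5$. Otherwise $Z\ge m^{1/3}h/(3n)\ge n^{-7/60}/4$. In both situations $n^{-1/6}=o(Z)$. So the right side is $o(Z)$. ∎

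Now fix $n_0$. To remove ties, subtract a small positive number from the coordinates $k<n$ of each $g^n$. The finitely many strict inequalities of Lemma 7 persist. After this change $|g^n_k|\le b_k$ for all $k$, and $g^n_n=b_n$ is the unique coordinate of $g^n$ of largest absolute value.

We interpolate through the conjugate, as in Taylor et al. (2017). Define

$$\Phi(g)=\max_{m\in\mathcal I}\Big\{\langle g,x^m\rangle-f^m+\tfrac12\|g-g^m\|_{H^{-1}}^2\Big\},\qquad F=\Phi^* .$$

The function $\Phi$ is finite and 1-strongly convex w.r.t. $\|\cdot\|_{H^{-1}}$. By Theorem 1, $F$ is 1-smooth w.r.t. $\|\cdot\|_H$. By Lemma 7, the maximum at $g=g^n$ is attained only by $m=n$. So $\nabla\Phi(g^n)=x^n$, and therefore

$$\nabla F(x^n)=g^n,\qquad F(x^n)=f^n .$$

We have $\sum_kb_k\le\frac32N^{2/3}$ and $\sum_kb_k^2\le3N^{1/3}$. If $\|g\|_\infty\le N^{-1/3}$, then $\Phi(g)\le\frac32N^{1/3}+\sum_k(2b_k)^2\le14N^{1/3}$. Hence

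$$F(x)\ge N^{-1/3}\|x\|_1-14N^{1/3}\quad\text{for all }x,\qquad F(x^N)\le3N^{1/3}. \tag{10}$$

### A.3 CIIP Construction

**Invariance.** Add $2(T+1)$ further outcomes, so that $d=3(T+1)$. Write $q=(x,y)$ with $x\in\mathbb R^{\mathcal I}$, and let $\bar y$ be the mean of the coordinates of $y$. Set

$$G(q)=F(x-\bar y\mathbf 1)+\tfrac14|y-\bar y\mathbf 1|^2 .$$

This function is convex and constant along $\mathbf 1$. Its Bregman divergence over an increment $(x,y)$ is at most half of the positive semidefinite form $\|x-\bar y\mathbf 1\|_H^2+\frac12|y-\bar y\mathbf 1|^2$. The form is at most $1$ on each old basis vector, and at most $\frac14+\frac12$ on each new one. By the triangle inequality for its square root, $G$ is 1-smooth w.r.t. $\ell_1$.

At $q^n=(x^n,0)$, the old coordinates of $\nabla G$ are $g^n$. The new ones have absolute value at most $b_n/2$. So for $n>n_0$, the unique steepest descent step for $G$ leads from $q^n$ to $q^n-b_n\delta_n=q^{n-1}$.

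Define the seminorm $[q]=\|q-\bar y\mathbf 1\|_1$, and note that $[q^n]\le\frac32N^{2/3}$. Combining (10) with $\xi^2/4\ge N^{-1/3}|\xi|-N^{-2/3}$ gives $G(q)\ge N^{-1/3}[q]-16N^{1/3}$. Thus

$$G(q)\ge G(q^N)+N^{1/3}\qquad\text{whenever }[q]=20N^{2/3}. \tag{11}$$

**Probability Mapping.** Let $\mu=\mathbf 1/d$ and $\Omega=\{q:[q]\le21N^{2/3}\}$. The set $\Omega$ is compact modulo $\mathbf 1$, and the coordinates of $\nabla G$ sum to zero. So for a small enough $L>0$, the function

$$C_0(q)=\langle\mu,q\rangle+L\,G(q)$$

has its gradient in $\Delta_d$ throughout $\Omega$. Its conjugate is $\frac1L$-strongly convex w.r.t. $\ell_\infty$. Since $\Phi$ is finite, $C_0^*$ is finite on the hyperplane $\langle\mathbf 1,p\rangle=1$, and hence Lipschitz on $\Delta_d$. For $\tau>0$ put

$$\widetilde C_\tau(q)=\max_{p\in\Delta_d}\Big\{\langle p,q\rangle-C_0^*(p)-\tau\sum_ip_i\log p_i\Big\}.$$

This function has the following properties.

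- It is convex and 1-invariant, and it is $L$-smooth w.r.t. $\ell_1$ by Theorem 1.
- Its gradient is the maximizer. The maximizer lies in $\operatorname{relint}(\Delta_d)$ because the entropy has infinite slope at the boundary.
- It differs from $\max_iq_i$ by a bounded function.

Let $C_\tau$ be the convolution of $\widetilde C_\tau$ with a $C^\infty$ probability density supported in $[-\tau,\tau]^d$. Then $C_\tau$ is infinitely differentiable and keeps all three properties. By the second, it is strictly increasing. By the third, $C_\tau-\langle p,\cdot\rangle$ is coercive modulo $\mathbf 1$ for each $p\in\operatorname{relint}(\Delta_d)$, so each such $p$ is a value of $\nabla C_\tau$. Thus $C_\tau$ is CIIP.

*Proof of Theorem 5.* On $\Omega$ we have $C_0\le\widetilde C_\tau\le C_0+\tau\log d$ and $|C_\tau-\widetilde C_\tau|\le\tau$. So $C_\tau\to C_0$ uniformly on $\Omega$ as $\tau\to0$. Convergence of differentiable convex functions on an open convex set implies locally uniform convergence of their gradients (Rockafellar, 1970, Theorem 25.7). This applies on the interior of $\Omega$.

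Run the market with cost $C_\tau$ and fee $\frac L2\|r\|_1^2$ from $q_0=q^N$. Having a unique coordinate of largest absolute value is an open condition, and the best response is continuous where it holds. By induction on $t\le T$, the best responses are unique for small $\tau$, and

$$q_t\to q^{N-t},\qquad a_t\to Lb_{N-t}\qquad\text{as }\tau\to0 .$$

For small $\tau$ we therefore have $a_T\ge\frac12Ln_0^{-1/3}$ and $a_0\le2LN^{-1/3}$. In particular $q_0\notin\mathcal Q$, so $K>0$.

By (11), for small $\tau$ we also have $\overline C_\tau(q)>\overline C_\tau(q_0)$ whenever $[q]=20N^{2/3}$. By convexity, the initial sublevel set lies in $\{q:[q]\le20N^{2/3}\}$. It contains $\mathcal Q$, which is invariant along $\mathbf 1$. So $K\le40N^{2/3}$.

Since $T\le N\le(n_0+1)T$ and $n_0$ is an absolute constant, both bounds follow. ∎
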